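# A Short Complexity Proof for Two Interior-Point Methods for Nonlinear $P_*(\tau)$-Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Han analyzed a long-step interior-point method started at a feasible point in a wide neighborhood of the central path. They proved an $O[n(\tau+2)\max\{1,M\}\log(\mu^0/\varepsilon)]$ iteration bound for mappings that have $P_*(\tau)$ Jacobians and satisfy a scaled Lipschitz condition with constant $M$. We give a short, self-contained proof with the same contraction factor. Two scalar inequalities reduce the analysis to a single $\ell_1$-norm. Their restriction $\lambda\le2\beta$ on the centering and neighborhood parameters is kept, while $\beta\le1/16$ is relaxed to $\beta<1$ and $2\lambda<1+\beta$. We also reprove their second theorem, which needs no Lipschitz condition but assumes a $P_*(\tau)$-mapping and an approximate solution of a nonlinear system at each iteration.

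**Key Words.** Interior-point algorithms, nonlinear $P_*$-complementarity problems, wide neighborhood, scaled Lipschitz condition, iteration complexity.

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable on an open set containing the nonnegative orthant. The complementarity problem (CP) asks for vectors $x$ and $u$ with

$$u=F(x),\qquad (x,u)\ge0,\qquad x^Tu=0.$$

Long-step interior-point methods keep each product $x_iu_i$ above a fixed fraction of the mean product and reduce that mean by a line search. Their analysis goes back to linear programming (see Refs. 1, 2). Kojima et al. (Ref. 3) carried interior-point methods to linear CPs with $P_*$-matrices. For nonlinear problems, the linearization error is usually controlled by a scaled Lipschitz condition (SLC) of the kind used by Zhu (Ref. 4). Under such a condition, Sun and Zhao (Ref. 5) treated monotone problems. Zhao and Han (Ref. 6) extended that method to mappings with $P_*(\tau)$ Jacobians, and also gave a second method that needs no SLC.

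Jansen et al. (Ref. 7), Peng et al. (Ref. 8) and Lešaja (Ref. 9) studied other algorithms for nonlinear $P_*$-CPs under their own smoothness conditions. Recently, Ma et al. (Ref. 10) gave, among other results, a simple analysis for linear $P_*$-CPs in a narrow neighborhood. The only earlier proof we know of the main theorem of Zhao and Han (Ref. 6, Theorem 3.1) is the original one. It passes through four lemmas, two of which rely on Refs. 3 and 5.

In Section 3 we prove that theorem from one short lemma, without quoting any result. Let $a_i=\Delta x_i/x_i$ and $b_i=\Delta u_i/u_i$ be the relative changes along the Newton direction. The hypotheses give $|a_i+b_i|\le1$ in every coordinate, and therefore

$$a_ib_i\le1/4,\qquad |a_i|\le1+|a_ib_i|.$$

The first inequality bounds $\sum_i|\Delta x_i\Delta u_i|$. The second shows that this same sum controls the length of the direction, so no Euclidean estimates are needed. Convexity then keeps the new point in the neighborhood. Section 4 treats the second method (Ref. 6, Theorem 4.1) in a similar way.

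Several ingredients are borrowed. The algorithms and their constants are those of Ref. 6, and comparing the line search with one explicit step is the usual strategy (Refs. 1, 2, 5, 6). Bounding the positive products by $4ab\le(a+b)^2$ and the negative ones by the $P_*$ property is classical (Ref. 3); see Illés et al. (Ref. 11) for $\ell_1$ bounds of this type. Our contribution is to make this one bound suffice for the whole nonlinear analysis.

We write $X$, $U$ and $\Delta X$ for the diagonal matrices formed from $x$, $u$ and $\Delta x$, and $e$ for the all-ones vector. The norms $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the sum, Euclidean and maximum norms. The mean of the entries of $w\in R^n$ is $\operatorname{av}(w)=e^Tw/n$. Constants in $O[\cdot]$ depend only on the fixed parameters $\beta,\lambda,\alpha$ of the algorithms.

## 2. Problem Statement

Fix $\tau\ge0$. Both $P_*$ notions used below are expressed by the following inequality for a vector $p\in R^n$:

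$$(1+\tau)\sum_{p_i>0}p_i+\sum_{p_i<0}p_i\ge0. \tag{1}$$

**Definition 2.1.** See Refs. 3, 6. A matrix $H$ is a $P_*(\tau)$-matrix if (1) holds with $p_i=h_i(Hh)_i$ for every $h\in R^n$. The map $F$ is a $P_*(\tau)$-mapping if (1) holds with $p_i=(x_i-y_i)(F_i(x)-F_i(y))$ for all $x,y\in R^n$.

Adding $\|p\|_1$ to both sides turns (1) into the form we use:

$$\|p\|_1\le(\tau+2)\sum_{p_i>0}p_i. \tag{2}$$

The hypotheses are those of Ref. 6. Section 3 uses the first two, and Section 4 uses only the third.

**Condition 2.1.** For every $x\ge0$, $F'(x)$ is a $P_*(\tau)$-matrix.

**Condition 2.2 (SLC).** For some $M>0$,

$$\|X(F(x+h)-F(x)-F'(x)h)\|_\infty\le M|h^TF'(x)h|$$

whenever $x>0$ and $\|X^{-1}h\|\le1$.

**Condition 2.3.** The map $F$ belongs to the class of $P_*(\tau)$-mappings.

For $\beta\in(0,1)$, let

$$\mathcal C=\{w\in R^n: w>0,\ w\ge\beta\operatorname{av}(w)e\}.$$

This set is defined by linear inequalities, so it is convex. The wide neighborhood of the central path is

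$$\mathcal N_\infty^-(\beta)=\{(u,x): x>0,\ u=F(x),\ Xu\in\mathcal C\}.$$

Its points automatically have $u>0$. Progress is measured by $\mu=\operatorname{av}(Xu)$. As in Ref. 6, global convergence means that $\mu$ is driven to zero from any starting point in $\mathcal N_\infty^-(\beta)$.

## 3. Long-Step Algorithm and a Short Complexity Proof under SLC

The first method of Zhao and Han is the following.

**Algorithm 3.1.**

Step 0. Choose $\varepsilon>0$, $\beta,\lambda\in(0,1)$ and $(u^0,x^0)\in\mathcal N_\infty^-(\beta)$. Put $k=0$.

Step 1. Write $(u,x)=(u^k,x^k)$ and $\mu=\mu^k=x^Tu/n$. Stop if $\mu\le\varepsilon$.

Step 2. Compute $(\Delta u,\Delta x)$ from

$$U\Delta x+X\Delta u=\lambda\mu e-Xu,\qquad \Delta u=F'(x)\Delta x. \tag{3}$$

Step 3. Put $x(\theta)=x+\theta\Delta x$, $u(\theta)=F(x(\theta))$ and $\mu(\theta)=x(\theta)^Tu(\theta)/n$. Call $\theta\in[0,1]$ admissible if $(u(\theta),x(\theta))\in\mathcal N_\infty^-(\beta)$. Let $\theta_k$ minimize $\mu(\theta)$ over the admissible values.

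Step 4. Put $(u^{k+1},x^{k+1})=(u(\theta_k),x(\theta_k))$, increase $k$ by one, and return to Step 1.

**Remark 3.1.** The minimum in Step 3 is attained unless the search reaches an exact solution. Indeed, $0$ is admissible, and a limit point $\theta$ of a minimizing sequence satisfies $(u(\theta),x(\theta))\ge0$ and $X(\theta)u(\theta)\ge\beta\mu(\theta)e$. If $\mu(\theta)>0$, then $\theta$ is admissible. Otherwise this point solves the CP, and the algorithm is understood to stop there.

**Lemma 3.1.** Let Condition 2.1 hold, let $(u,x)\in\mathcal N_\infty^-(\beta)$, and let $0<\lambda\le2\beta$. Then (3) has exactly one solution, and $p=\Delta X\Delta u$ satisfies

$$\|p\|_1\le n(\tau+2)\mu/4,\qquad \|X^{-1}\Delta x\|_1\le n+\|p\|_1/(\beta\mu). \tag{4}$$

**Proof.** If $(U+XF'(x))h=0$, then none of the numbers $h_i(F'(x)h)_i=-u_ih_i^2/x_i$ is positive. By (2) they all vanish, so $h=0$. Hence (3) is uniquely solvable.

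Put $a_i=\Delta x_i/x_i$ and $b_i=\Delta u_i/u_i$. Since $x_iu_i\ge\beta\mu\ge\lambda\mu/2$, (3) gives

$$a_i+b_i=\lambda\mu/(x_iu_i)-1\in[-1,1].$$

Thus $4a_ib_i\le(a_i+b_i)^2\le1$. Also $|a_i|\le1+|a_ib_i|$: this is clear if $|a_i|\le1$, and otherwise $|a_i|\le1+|b_i|\le1+|a_ib_i|$. As $p_i=x_iu_ia_ib_i$, we obtain

$$p_i\le x_iu_i/4,\qquad |a_i|\le1+|p_i|/(\beta\mu).$$

Sum the first inequality over the indices with $p_i>0$ and apply (2). Sum the second over all indices. This gives (4). $\square$

The parameter range of the next theorem contains the range $0<\lambda\le2\beta$, $0<\beta\le1/16$ of Theorem 3.1 of Ref. 6, and the constant $\delta$ is the same.

**Theorem 3.1.** Let Conditions 2.1 and 2.2 hold, and let $0<\beta<1$, $0<\lambda\le2\beta$ and $2\lambda<1+\beta$. Then the iterates of Algorithm 3.1 lie in $\mathcal N_\infty^-(\beta)$ and satisfy

$$\mu^{k+1}\le\left[1-\frac{\delta}{n(\tau+2)\max\{1,M\}}\right]\mu^k, \tag{5}$$

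where

$$\delta=\frac{4(1+\beta-2\lambda)(1-\beta)\lambda}{3(1+\beta)^2}\in(0,1/6).$$

In particular, the algorithm converges globally and stops within $O[n(\tau+2)\max\{1,M\}\log(\mu^0/\varepsilon)]$ iterations.

**Proof.** It suffices to find one admissible step that achieves (5). Put

$$K=n(\tau+2)\max\{1,M\},\qquad \rho=\frac{1-\beta}{1+\beta},\qquad \theta=\frac{4\rho\lambda}{3K}.$$

Since $\rho\lambda<1/2$ and $K\ge2n$, we have $n\theta<1/3$. The two bounds in (4) give, in turn,

$$3\max\{1,M\}\,\theta\|p\|_1\le\rho\lambda\mu,\qquad \theta\|X^{-1}\Delta x\|_1<\frac13+\frac{\lambda}{3\beta}\le1. \tag{6}$$

Hence $0<x(\theta)<2x$. Because $\|\cdot\|\le\|\cdot\|_1$, Condition 2.2 applies to $h=\theta\Delta x$. So the remainder $r=u(\theta)-u-\theta\Delta u$ satisfies

$$\|X(\theta)r\|_\infty\le2\|Xr\|_\infty\le2M\theta^2|e^Tp|\le2M\theta^2\|p\|_1. \tag{7}$$

Expanding the product and using (3), we find

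$$X(\theta)u(\theta)=(1-\theta)Xu+\theta w,\qquad w=\lambda\mu e+\theta p+X(\theta)r/\theta.$$

By (6) and (7),

$$\|w-\lambda\mu e\|_\infty\le(1+2M)\theta\|p\|_1\le\rho\lambda\mu.$$

Since $1-\rho=\beta(1+\rho)$, every entry of $w$ lies between $\beta(1+\rho)\lambda\mu$ and $(1+\rho)\lambda\mu$. Thus $w\in\mathcal C$. By convexity, $X(\theta)u(\theta)\in\mathcal C$, so $\theta$ is admissible. Taking means and using $1+\rho=2/(1+\beta)$, we get

$$\mu^{k+1}\le\mu(\theta)\le\left[1-\theta+\frac{2\lambda\theta}{1+\beta}\right]\mu=(1-\delta/K)\mu,$$

which is (5).

Finally, $0<2\lambda(1+\beta-2\lambda)\le(1+\beta)^2/4$ gives $0<\delta\le(1-\beta)/6$. The iteration bound follows from $\mu^k\le\mu^0\exp(-k\delta/K)$. $\square$

**Remark 3.2.** The proof in Ref. 6 rescales (3) by $(XU^{-1})^{1/2}$. It then estimates the scaled right-hand side, the scaled directions, their inner product and their componentwise product. Lemma 3.1 replaces all of these estimates. That proof also compares two candidate steplengths, which is where $\beta\le1/16$ enters, and obtains positivity by continuity along the step. Here (6) makes both arguments unnecessary, and only one point of the search line is examined.

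## 4. Second Method and Its Convergence without SLC

The second method of Zhao and Han uses a fixed steplength and replaces the derivative in (3) by a difference quotient.

**Algorithm 4.1.**

Step 0. Choose $\varepsilon>0$, $\beta\in(0,1)$, $0<\lambda\le1/(2(2-\beta))$, $\alpha\in(0,1-\beta)$ and $(u^0,x^0)\in\mathcal N_\infty^-(\beta)$. Put $k=0$ and

$$\gamma=(1+\alpha^2)\lambda,\qquad \bar\theta=\frac{4(1-\beta-\alpha)\lambda}{n(\tau+2)(1+\gamma/\beta^{1/2})^2}.$$

Step 1. Write $(u,x)=(u^k,x^k)$ and $\mu=\mu^k=x^Tu/n$. Stop if $\mu\le\varepsilon$.

Step 2. Find $\Delta x$ such that, with $\Delta u=[F(x+\bar\theta\Delta x)-F(x)]/\bar\theta$,

$$\|U\Delta x+X\Delta u+Xu-\lambda\mu e\|_\infty\le\alpha^2\lambda\mu. \tag{8}$$

Step 3. Put $x^{k+1}=x+\bar\theta\Delta x$ and $u^{k+1}=u+\bar\theta\Delta u$, increase $k$ by one, and return to Step 1.

**Remark 4.1.** By construction, $u^{k+1}=F(x^{k+1})$. Also $0<\bar\theta<2\lambda<1$.

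The following is Theorem 4.1 of Ref. 6. As there, the ability to carry out Step 2 is a hypothesis.

**Theorem 4.1.** Let Condition 2.3 hold, and suppose that a vector satisfying (8) is obtained at each iteration. Then the iterates of Algorithm 4.1 lie in $\mathcal N_\infty^-(\beta)$ and satisfy

$$\mu^{k+1}\le\left[1-\frac{\delta^*}{n(\tau+2)}\right]\mu^k,\qquad \delta^*=\frac{2\lambda(1-\beta-\alpha)}{\left(1+(1+\alpha^2)\lambda/\beta^{1/2}\right)^2}. \tag{9}$$

In particular, the algorithm converges globally and stops within $O[n(\tau+2)\log(\mu^0/\varepsilon)]$ iterations.

**Proof.** Define $a_i$, $b_i$ and $p$ as in Lemma 3.1, and put $c=U\Delta x+X\Delta u+Xu$. By (8), $|c_i-\lambda\mu|\le\alpha^2\lambda\mu$, so $0<c_i\le\gamma\mu$. Since $a_i+b_i=c_i/(x_iu_i)-1$,

$$4p_i\le x_iu_i(a_i+b_i)^2\le x_iu_i+c_i^2/(x_iu_i)\le x_iu_i+\gamma^2\mu/\beta.$$

Condition 2.3, applied to $x^{k+1}$ and $x$, gives (2) for $\bar\theta^2p$ and hence for $p$. Therefore

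$$\bar\theta\|p\|_1\le\bar\theta\,n(\tau+2)(1+\gamma^2/\beta)\mu/4\le(1-\beta-\alpha)\lambda\mu. \tag{10}$$

The new products again form a convex combination:

$$X^{k+1}u^{k+1}=(1-\bar\theta)Xu+\bar\theta w,\qquad w=c+\bar\theta p.$$

The number $p_i-\beta\operatorname{av}(p)$ is a linear combination of the $p_j$ with coefficients in $[-1,1]$, so it is at least $-\|p\|_1$. By (8), (10) and $\alpha<1-\beta$,

$$
\begin{aligned}
w_i-\beta\operatorname{av}(w)&\ge[(1-\beta)-(1+\beta)\alpha^2-(1-\beta-\alpha)]\lambda\mu\\
&=\alpha[1-(1+\beta)\alpha]\lambda\mu>0.
\end{aligned}
$$

Averaging over $i$ shows that $\operatorname{av}(w)>0$. Hence $w\in\mathcal C$, and by convexity $X^{k+1}u^{k+1}\in\mathcal C$.

The numbers $x_i^{k+1}/x_i$ and $u_i^{k+1}/u_i$ thus have a positive product. Their sum is $2+\bar\theta(a_i+b_i)>2-\bar\theta>0$, so both are positive. This proves that $(u^{k+1},x^{k+1})\in\mathcal N_\infty^-(\beta)$.

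Finally, (8) and (10) give

$$\operatorname{av}(w)\le[1+\alpha^2+(1-\beta-\alpha)]\lambda\mu\le(2-\beta)\lambda\mu\le\mu/2.$$

Thus $\mu^{k+1}\le(1-\bar\theta/2)\mu^k$, which is (9). Iterating (9) gives the stated bound. $\square$
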